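# Nearly Minimax Empirical Risk Minimization for All Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with the squared loss and symmetric subgaussian noise. For every uniformly bounded class $F$ and every sample size $n$, we construct a class $\bar F\supset F$ on which empirical risk minimization is nearly minimax. The class $\bar F$ is uniformly close to $F$, is convex whenever $F$ is, and does not depend on the design. For every design distribution and every regression function in $F$, the excess risk of the empirical minimizer is, with high probability, at most $e^{C\sqrt{\log n}}(\mathcal M_n+1/n)$, where $\mathcal M_n$ is the minimax risk of $F$ under the least favourable design. We then show that the isomorphic method cannot give such a result, however the hypothesis class is chosen. For every large $n$ there is a convex class for which our bound is $n^{-1/2+o(1)}$, while every hypothesis class has, for some design, an approximation error or a local complexity fixed point of order at least $n^{-1/4}$.

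**Keywords:** empirical risk minimization, minimax rates, non-Donsker classes, isomorphic coordinate projections, sample compression.

## 1 Introduction

Most error bounds for empirical minimization come from comparing empirical and actual means. For a star-shaped excess loss class $\mathcal L$, such a comparison holds above the level
$$r^*=\inf\{r:\xi_n(r)\le r/4\},\qquad \xi_n(r)=\mathbb E\sup\{|\mathbb E\ell-\mathbb E_n\ell|:\ell\in\mathcal L,\ \mathbb E\ell=r\},$$
see [3, 4]. For rich classes the resulting bound is not the optimal rate. If the entropy at scale $\epsilon$ is of order $\epsilon^{-p}$ with $p>2$, local complexities give $n^{-1/p}$, while the minimax risk in regression is $n^{-2/(2+p)}$. The empirical minimizer can really be suboptimal. This was shown by Birgé and Massart [5], and it happens for convex classes [8, 16], including convex and Lipschitz regression in high enough dimension [13, 21].

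There are two standard remedies. One is to minimize over a sieve [6]. For a general class, building the sieve requires either the design distribution or a small uniform net over the whole domain, and such a net need not exist. The other is to use a different algorithm, such as aggregation [20], a tournament [17], or a procedure based on a cover computed from the sample [18]. This leaves a basic question about the empirical minimization principle: *can one always fix a hypothesis class, knowing nothing about the design, on which the empirical minimizer attains the optimal rate?*

We show that for symmetric subgaussian noise the answer is yes, up to a factor $n^{o(1)}$. To our knowledge this was not known for general classes, even without asking that convexity be preserved.

Our starting point is the example of Bartlett, Mendelson and Philips [4, Section 5]. They add to a class certain "atoms" which have a small expectation and fit any sample very well, and the error of every empirical minimizer drops to $1/n$. We turn this example into a general method. Each function receives small perturbations that fit the noise, calibrated so that all functions fit the noise almost equally well. The fine structure of the class then has almost no influence on the minimizer.

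The difficulty is that perturbations meant for one design compete with those meant for all other designs. A perturbation built for the sample together with a few extra points could use those points to encode the noise. We control this with a compression scheme whose output changes by $O(\sqrt k)$ in Euclidean norm, in units of its accuracy, when any $k$ design points are removed (Section 3). Section 4 contains the construction and the main result, Theorem 4. In Section 5 we show that a direct analysis is necessary: for some convex classes, no hypothesis class has both a small approximation error and a small $r^*$. This is related to the failure of empirical minimization for partial concept classes [2], although in our setting the algorithm succeeds and only the structural analysis fails.

The setting is as follows. Let $F$ be a class of functions from $\mathcal X$ to $[-1,1]$, and let $n\ge3$. We observe
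$$Y_i=f^*(X_i)+W_i,\qquad i=1,\dots,n.$$
The design points are either fixed, with repetitions allowed, or drawn independently from a distribution $P$. Given the design, the $W_i$ are independent and symmetric, and $\mathbb Ee^{\lambda W_i}\le e^{\lambda^2/2}$ for all $\lambda$. Their laws are otherwise arbitrary.

A $\rho$-approximate empirical minimizer in a class minimizes $\frac1n\sum_i(Y_i-g(X_i))^2$ over that class to within $\rho$. We write $\|g\|_n^2=\frac1n\sum_i g(X_i)^2$, and $\|g\|_P$ for the $L_2(P)$ norm. Our benchmark is
$$\mathcal M_n=\sup_P\ \inf_{\hat f}\ \sup_{f^*\in F}\ \mathbb E\|\hat f-f^*\|_P^2,$$
computed with standard Gaussian noise. Note that here the estimator may know $P$.

Inner products and the norms $\|\cdot\|_q$ refer to counting measure on $\mathcal X$. The letters $c,C$ denote positive absolute constants. We adopt the usual measurability conventions.

## 2 Preliminaries

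We measure the size of $F$ through its coordinate projections.

**Definition 1.** *Let $N(\epsilon)$ be the smallest integer with the following property. For every $S\subset\mathcal X$ with $|S|\le2n$ there are a set $V_S\subset[-1,1]^S$ with $|V_S|\le N(\epsilon)$ and a map $v_S:F\to V_S$ such that $|h-v_S(h)|\le\epsilon$ on $S$ for all $h\in F$.*

Throughout, $\epsilon\in(0,1]$ satisfies
$$\log N(\epsilon)+\log n\le n\epsilon^2. \tag{1}$$
This always holds for $\epsilon=1$.

We use two known results. The first is a consequence of [1]. Recall that $\mathrm{fat}(\gamma)$ is the largest size of a set that $F$ shatters with margin $\gamma$.

**Theorem 1.** *For $1/n\le\gamma\le1$, we have $\log N(\gamma)\le C(1+\mathrm{fat}(\gamma/4))\log^2n$.*

The second follows from [9, Theorem 11.2], applied to $F-f$.

**Theorem 2.** *For every $P$, every $f\in F$ and every $t\ge100\epsilon$,*
$$\Pr\{\exists h\in F:\ \|h-f\|_P>2\|h-f\|_n+t\}\le3N(\epsilon)e^{-nt^2/1152}.$$

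A standard argument shows that (1) can be met at nearly the minimax scale.

**Lemma 1.** *There is an $\epsilon$ satisfying (1) with $\epsilon^2\le C(\mathcal M_n+1/n)\log^4n$.*

**Proof:** Suppose that $\gamma$ violates (1) and that $n\gamma^2$ exceeds a large multiple of $\log^4n$. It suffices to show that $\mathcal M_n\ge c\gamma^2/\log^3n$.

By Theorem 1, $F$ shatters with margin $\gamma/4$ some points $x_1,\dots,x_k$, where $k=\lceil cn\gamma^2/\log^2n\rceil$. Let $\mu$ be uniform on them. The Varshamov–Gilbert bound gives $e^{k/8}$ functions that are $\gamma/4$-separated in $L_2(\mu)$. At least $e^{k/16}$ of them agree at $x_1$ to within $1/n$.

Cover this family successively by balls of radii $1,\frac12,\frac14,\dots$, centred at maximal separated subsets. After $O(\log n)$ steps each ball contains one function. Hence, for some $r\ge\gamma/16$, there is an $r$-separated subfamily of diameter at most $4r$ and cardinality at least $\exp(ck/\log n)$.

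Take $P=\lambda\mu+(1-\lambda)\delta_{x_1}$, where $\lambda r^2=c'k/(n\log n)$ and $c'$ is small. Then $\lambda\le1$, and the squared $L_2(P)$ distances in the subfamily lie between $\lambda r^2$ and $16\lambda r^2+n^{-2}$. Fano's inequality gives $\mathcal M_n\ge c\lambda r^2$. ■

## 3 Stable approximation of coordinate projections

The nets $V_S$ for two nearly equal sets $S$ need not be related in any way. The next result supplies approximations that are. One should think of $h-u_{h,T,U}$ as an approximation of $h$ on $T$ from which the information carried by the points of $U$ has been withdrawn.

**Theorem 3.** *Assume (1). There are a number $\delta\in[\epsilon,e^{C\sqrt{\log n}}\epsilon]$ and, for all $h\in F$ and $U\subset T\subset\mathcal X$ with $|T|\le n$, functions $u_{h,T,U}$ vanishing off $T$, for which the following holds.*

1. *$\|u_{h,T,U}\|_\infty\le\delta$ and $\|u_{h,T,U}-u_{h,T,\emptyset}\|_2\le\delta\sqrt{|U|}$.*
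2. *For every $S$ with $|S|\le n$ there is a set $Z_S\subset[-\delta,\delta]^S$ with $\log|Z_S|\le n\delta^2$ and the following property. For all $h$ and $T$, with $U=T\setminus S$, some $z\in\mathrm{conv}(Z_S)$ satisfies*
$$\sum_{x\in S\cap T}\big|h-v_S(h)-u_{h,T,U}-z\big|(x)\le\delta|U|.$$

The proof builds a sample compression scheme by sampling repeatedly from the points that are not yet predicted well (compare [10]). Each round uses stability from strong convexity [7], a quadratic term at the test point [19], and exchangeability [11]. We apply these tools to $e^{ih/\delta_k}$ rather than to $h$, so that the influence of a single point is measured on the scale $\delta_k$.

Set
$$J=\lceil\sqrt{\log2n}\,\rceil,\quad K=1400e^J,\quad m=\lceil K^2n\epsilon^2\rceil,\quad \delta_k=9^{J-k}K\epsilon\quad(1\le k\le J).$$
Let $\mathcal C_k$ be the closed convex hull of $\{e^{ih/\delta_k}:h\in F\}$ in the product topology. It is compact. For a finite list $A$ of labelled points $(x,t)$ and a finite list $B$ of points, put
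$$\Phi_{A,B}(g)=\sum_{x\in B}|g(x)|^2-2\sum_{(x,t)\in A}\mathrm{Re}\big(e^{-it/\delta_k}g(x)\big).$$
All minimizers of $\Phi_{A,B}$ in $\mathcal C_k$ agree on $B$. Let $\pi_k(A,B;x)$ be the value at $x$ of a minimizer of $\Phi_{A,B+x}$, where $B+x$ is $B$ with $x$ appended. We write $A-U$ and $B-U$ for the lists with all entries at points of $U$ deleted.

**Lemma 2.** *Let $h\in F$, $1\le|T|\le n$ and $y=e^{ih/\delta_k}$. Let $A$ consist of $m$ independent uniform points $x$ of $T$, each labelled by a multiple of $\epsilon$ nearest to $h(x)$. Let $B$ consist of $m-1$ further independent uniform points of $T$. Then, for every finite $U$,*
$$\mathbb E\sum_{x\in T}|\pi_k(A,B;x)-y(x)|^2\le\frac{14|T|}{K},$$
$$\mathbb E\sum_{x\in T\setminus U}|\pi_k(A,B;x)-\pi_k(A-U,B-U;x)|^2\le5|U|.$$

**Proof:** Let $x$ be another independent uniform point of $T$, let $B'=B+x$, and let $g$ minimize $\Phi=\Phi_{A,B'}$.

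For each $(x',t)\in A$ we have $|e^{it/\delta_k}-y(x')|\le1/K$. Therefore $\Phi(g)\le\Phi(y)$ implies
$$\sum_{B'}|g-y|^2\le2\Big(\sum_A-\sum_{B'}\Big)\mathrm{Re}(\bar yg)+\frac{4m}K\le2\max_{v\in V_T}\Big(\sum_A-\sum_{B'}\Big)\cos\frac{v-h}{\delta_k}+\frac{8m}K.$$
The second step uses linearity in $g$ and Definition 1. For each $v$, the difference of sums consists of $m$ independent symmetric terms bounded by $2$. The expected maximum is thus at most $\sqrt{8mn\epsilon^2}\le3m/K$. The first claim follows because the entries of $B'$ are exchangeable.

Now let $g^-$ minimize $\Phi^-=\Phi_{A-U,B'-U}$. By convexity of $\mathcal C_k$, and since $\Phi(g)\le\Phi(g^-)$,
$$\sum_{B'-U}|g-g^-|^2\le\Phi^-(g)-\Phi^-(g^-)\le(\Phi-\Phi^-)(g^-)-(\Phi-\Phi^-)(g).$$
Each deleted entry of $B'$ contributes at most $1$ to the right side, and each deleted entry of $A$ at most $4$. Its expectation is therefore at most $5m|U|/|T|$. Exchangeability gives the second claim. ■

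**Proof of Theorem 3:** A *record* is a sequence $D=(A_k,B_k)_{k\le J}$ of lists of length at most $m$, with labels in $\epsilon\mathbb Z\cap[-2,2]$. We write $D-U$ for the record with all entries at points of $U$ deleted.

*Reconstruction.* For $w\in\mathbb C$, let $\kappa(w)$ be the argument of the point nearest to $w$ in the disc with centre $1$ and radius $1/2$. Then $|\kappa|\le1$ and $\kappa$ is $2$-Lipschitz. For a record $D$ and a point $x$, define
$$\psi_k(t)=t+\delta_k\,\kappa\big(\pi_k(A_k,B_k;x)\,e^{-it/\delta_k}\big),\qquad \Gamma_D(x,t)=\psi_1\circ\dots\circ\psi_J(t).$$
Each $\psi_k$ moves $t$ by at most $\delta_k$, so $|\Gamma_D(x,t)-t|\le2\delta_1$. Also, $\psi_k$ is $3$-Lipschitz in $t$ and $2\delta_k$-Lipschitz in the value of $\pi_k$.

If $|t-h(x)|\le\epsilon$, the input of $\psi_k$ in this composition is within $\epsilon+\sum_{j>k}\delta_j\le\delta_k/4$ of $h(x)$. Suppose that
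$$|\pi_k(A_k,B_k;x)-e^{ih(x)/\delta_k}|\le1/5. \tag{2}$$
Then, for inputs within $\delta_k/4$ of $h(x)$, the point at which $\kappa$ is evaluated lies in the disc. So $\psi_k$ is constant on that interval. Consequently $\Gamma_D(x,\cdot)$ is constant on $[h(x)-\epsilon,h(x)+\epsilon]$.

*Compression.* Fix $h$ and $T$, and let $T_1=T$. Draw $(A_k,B_k)$ from $T_k$ as in Lemma 2, taking empty lists if $T_k=\emptyset$, and put
$$T_{k+1}=\{x\in T_k:\ |\pi_k(A_k,B_k;x)-e^{ih(x)/\delta_k}|>1/10\}.$$
By Lemma 2, $\mathbb E|T_{J+1}|\le n(1400/K)^J\le1/2$. From now on we condition on $T_{J+1}=\emptyset$. This at most doubles the expectation of a nonnegative variable. For $x\in T$ define
$$u_{h,T,U}(x)=h(x)-\mathbb E\,\Gamma_{D-U}(x,h(x)).$$

*Stability.* Let $k(x)$ be the last index $k$ with $x\in T_k$, and let
$$e_j(x)=|\pi_j(A_j,B_j;x)-\pi_j(A_j-U,B_j-U;x)|.$$
Applying Lemma 2 in each round gives
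$$\mathbb E\sum_{x\in T\setminus U}\ \sum_{j\le k(x)}e_j(x)^2\le10J|U|. \tag{3}$$

Fix $x\in T\setminus U$, let $k=k(x)$, and compare the computations of $\Gamma_D(x,h(x))$ and $\Gamma_{D-U}(x,h(x))$. If $e_k\le1/10$, both records satisfy (2), so the outputs of $\psi_k$ differ by at most $2\delta_ke_k$. If $e_k>1/10$, both outputs are within $5\delta_k/4$ of $h(x)$, so they differ by at most $25\delta_ke_k$. Passing through $\psi_{k-1},\dots,\psi_1$, we obtain
$$|\Gamma_D(x,h(x))-\Gamma_{D-U}(x,h(x))|\le25\sum_{j\le k}3^{j-1}\delta_je_j\le C\delta_1\Big(\sum_{j\le k}e_j^2\Big)^{1/2}.$$
At points of $U$ the difference is at most $4\delta_1$. By (3) and Jensen's inequality, the first claim holds with $\delta=C_0J\delta_1$, for a large absolute constant $C_0$.

*Complexity.* Let $Z_S$ consist of the functions $x\mapsto\Gamma_{D'}(x,v(x))-v(x)$ on $S$, where $v\in V_S$ and $D'$ is a record whose points lie in $S$. Then
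$$\log|Z_S|\le n\epsilon^2+CJm\log n\le CJ^3K^2n\epsilon^2\le n\delta^2.$$
Let $U=T\setminus S$ and $v=v_S(h)$. The points of $D-U$ lie in $S$, so $z(x)=\mathbb E\,\Gamma_{D-U}(x,v(x))-v(x)$ belongs to $\mathrm{conv}(Z_S)$. For $x\in S\cap T$,
$$(h-v-u_{h,T,U}-z)(x)=\mathbb E\big[\Gamma_{D-U}(x,h(x))-\Gamma_{D-U}(x,v(x))\big].$$
The bracket is at most $5\delta_1$ in absolute value. By (2), it vanishes unless $e_{k(x)}(x)>1/10$. By (3), the expected number of such points is at most $1000J|U|$. This proves the second claim. ■

## 4 Direct analysis of the empirical minimizer

We can now state our main result.

**Theorem 4.** *There is an absolute constant $C$ for which the following holds. Let $F\subset[-1,1]^{\mathcal X}$, let $\epsilon$ satisfy (1), and put $\Lambda=e^{C\sqrt{\log n}}$. There is a class $\bar F\supset F$, depending only on $F$, $n$ and $\epsilon$, each of whose members is within uniform distance $\Lambda\epsilon$ of a member of $F$. It is convex if $F$ is convex. For independent symmetric subgaussian noise as in Section 1:*

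1. *For every fixed design and every function $f^*$, with probability at least $1-1/n$, every $\rho$-approximate empirical minimizer $\hat g\in\bar F$ satisfies*
$$\|\hat g-f^*\|_n\le\inf_{f\in F}\|f-f^*\|_n+\Lambda\epsilon+\sqrt\rho.$$
2. *For every design distribution $P$ and every $f^*\in\bar F$, with probability at least $1-1/n$, every such $\hat g$ satisfies*
$$\|\hat g-f^*\|_P\le\Lambda\epsilon+2\sqrt\rho.$$

Combining this with Lemma 1 and Theorem 1 gives the following.

**Corollary 1.** *For a suitable $\epsilon$, in the setting of part 2,*
$$\|\hat g-f^*\|_P^2\le e^{C\sqrt{\log n}}(\mathcal M_n+1/n)+8\rho.$$
*If $\mathrm{fat}(\gamma)=O(\gamma^{-p})$ for some $p>0$, then for a suitable $\epsilon$ one has $\|\hat g-f^*\|_P^2\le n^{-2/(2+p)+o(1)}+8\rho$.*

### Construction of the class

Let $q=1+1/\log n$. Let $\Sigma$ be the set of functions $\tau:\mathcal X\to\mathbb R$ with at most $n$ nonzero values and $\|\tau\|_q=1$. These represent the possible directions of the noise. By Hölder's inequality, $\|\tau\|_1\le e$.

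Put $\tau^*=\mathrm{sign}(\tau)|\tau|^{q-1}$, so that $\|\tau^*\|_\infty\le1$. Let $\beta$ be the Bregman divergence of $|t|^q/q$:
$$\beta(s,t)=(q-1)\int_t^s(s-r)|r|^{q-2}\,dr.$$
For $\nu,\tau\in\Sigma$ we have
$$\Delta(\nu,\tau):=\sum_x\beta(\nu(x),\tau(x))=1-\langle\nu,\tau^*\rangle. \tag{4}$$

We treat each order of magnitude of the noise separately. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot+j)=1$. For $0\le j\le L=\lceil2\log_2n\rceil$, let
$$\theta_j(t)=t\,\chi(j+\log_2|t|),\qquad I_j=\{t:2^{-j-1}\le|t|\le2^{1-j}\}.$$
The function $\theta_j$ is odd, smooth and supported in $I_j$, with $|\theta_j'|\le C$ and $|\theta_j''|\le C2^j$. Moreover $\sum_j|\theta_j(t)|\le|t|$, and $|t-\sum_j\theta_j(t)|\le n^{-2}$ for $|t|\le1$.

**Lemma 3.** *For all real $s,t$ and $0\le j\le L$,*
$$|\theta_j(s)-\theta_j(t)-\theta_j'(t)(s-t)|+2^j|\theta_j(s)-\theta_j(t)|^2\le C\beta(s,t)\log n.$$
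*If $t\in I_j$, then also $2^{-j}\le C\beta(0,t)\log n$.*

**Proof:** For $|r|\le2^{2-j}$ we have $(q-1)|r|^{q-2}\ge c2^j/\log n$. Let $l=\min\{|s-t|,2^{-j}\}$.

If $t\in I_j$, integrating over the part of the segment within distance $l$ of $t$ gives $\beta(s,t)\ge c2^jl|s-t|/\log n$. The left side is at most $C2^jl|s-t|$. Taking $s=0$ also proves the last assertion.

If $t\notin I_j$ and $s\in I_j$, integrating near $s$ gives $\beta(s,t)\ge c2^jl^2/\log n$. Since $\theta_j(t)=\theta_j'(t)=0$, the left side is at most $C2^jl^2$. In the remaining case the left side vanishes. ■

Take $\delta$ and $u$ from Theorem 3. For $h\in F$ and $\tau\in\Sigma$, write $T_j=\{x:\tau(x)\in I_j\}$ and $u_j=u_{h,T_j,\emptyset}$.

**Definition 2.** *The pair $(h,\tau)$ is admissible if, for all $0\le j\le L$ and all $U\subset T_j$,*
$$\langle\theta_j(\tau),\,u_{h,T_j,U}-u_j\rangle\le7\delta\,2^{-j}|U|\sqrt{\log n}.$$

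Let $R=C_1\delta\log^3n$, where $C_1$ is a large absolute constant, and define
$$a=\sum_j\theta_j'(\tau)u_j,\qquad b=\sum_j\langle\theta_j(\tau),u_j\rangle-\langle\tau,a\rangle,\qquad g_{h,\tau}=h-a+(R-b)\tau^*.$$
Each point lies in at most three of the sets $T_j$. Hence $\|a\|_\infty$ and $|b|$ are at most $C\delta$, and $\|g_{h,\tau}-h\|_\infty\le2R$. By (4), every $\nu\in\Sigma$ satisfies
$$\langle\nu,g_{h,\tau}\rangle=\langle\nu,h\rangle-\sum_j\big\langle\theta_j(\tau)+\theta_j'(\tau)(\nu-\tau),\,u_j\big\rangle+R-(R-b)\Delta(\nu,\tau). \tag{5}$$

The *atoms with base $h$* are $h$ itself and the functions $g_{h,\tau}$ with $(h,\tau)$ admissible. Let $\bar F$ be the set of all atoms if $F$ is not convex, and its convex hull if $F$ is convex. In both cases, every member of $\bar F$ is within uniform distance $2R$ of a member of $F$.

The next lemma says that, on any design, an atom fits the noise no better than the net point of its base, apart from terms that are the same for all atoms.

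**Lemma 4.** *Let $|S|\le n$, and let $\nu\in\Sigma$ be supported on $S$. Every atom $g$ with base $h$ satisfies*
$$\langle\nu,g\rangle\le\langle\nu,v_S(h)\rangle+R+\sum_j\max_{z\in Z_S}|\langle\theta_j(\nu),z\rangle|+\frac\epsilon n.$$

**Proof:** Write $v=v_S(h)$. If $g=h$, then $\langle\nu,h-v\rangle\le e\epsilon\le R$. So let $g=g_{h,\tau}$ and $\Delta=\Delta(\nu,\tau)$. By (5) and Lemma 3,
$$\langle\nu,g-v\rangle\le R+\frac\epsilon n+\sum_j\langle\theta_j(\nu),h-v-u_j\rangle-(R-C\delta\log^2n)\Delta. \tag{6}$$

Fix $j$, and let $U=T_j\setminus S$ and $u_j'=u_{h,T_j,U}$. Since $\nu$ vanishes on $U$, Lemma 3 gives
$$2^{-j}|U|+\sum_{x\notin T_j}|\theta_j(\nu(x))|+2^j\|\theta_j(\nu)-\theta_j(\tau)\|_2^2\le C\Delta\log n. \tag{7}$$
By Theorem 3, on $S$ we may write
$$h-v-u_j=z+w+(u_j'-u_j),$$
where $z\in\mathrm{conv}(Z_S)$, $\|w\|_\infty\le3\delta$ and $\sum_{S\cap T_j}|w|\le\delta|U|$. By (7),
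$$\langle\theta_j(\nu),w\rangle\le2^{1-j}\delta|U|+3\delta\sum_{x\notin T_j}|\theta_j(\nu(x))|\le C\delta\Delta\log n.$$
By admissibility, the first part of Theorem 3, and (7),
$$\langle\theta_j(\nu),u_j'-u_j\rangle\le7\delta2^{-j}|U|\sqrt{\log n}+\|\theta_j(\nu)-\theta_j(\tau)\|_2\,\delta\sqrt{|U|}\le C\delta\Delta\log^{3/2}n.$$
Summed over $j$, these two contributions are at most $C\delta\Delta\log^{5/2}n$. The last term of (6) absorbs them if $C_1$ is large enough. ■

### Proof of Theorem 4

Fix the design, let $S$ be its set of distinct points, and write $v=v_S$. Choose $f\in F$ such that $s=\|f-f^*\|_n$ is within $\epsilon$ of its infimum. Put $\zeta(x)=\sum_{i:X_i=x}W_i$. For every $g_0\in\bar F$, approximate minimality gives
$$\|\hat g-f^*\|_n^2\le\|g_0-f^*\|_n^2+\frac2n\langle\zeta,\hat g-g_0\rangle+\rho. \tag{8}$$
If $\zeta=0$, part 1 follows with $g_0=f$. Otherwise let $\nu=\zeta/\|\zeta\|_q$. We will use $g_0=g_{f,\nu}$.

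*The good event.* Given $|\zeta|$, the signs of the nonzero values of $\zeta$ are independent and uniform. The sets $T_j$ and the functions $u_j$ attached to $(f,\nu)$ depend only on $|\zeta|$. By Hoeffding's inequality and Theorem 3, the condition of Definition 2 fails for given $j$ and $U\neq\emptyset$ with probability at most $n^{-6|U|}$. So $(f,\nu)$ is admissible except with probability $2(L+1)n^{-5}\le1/(4n)$.

Outside a further event of probability $1/(4n)$, subgaussian tail bounds and union bounds give the following. The bounds in (b) are obtained conditionally on $|\zeta|$.

(a) $\|\zeta\|_2\le C\sqrt{n\log n}$ and $\|\zeta\|_q\le Cn\sqrt{\log n}$.

(b) $\sum_j\langle\theta_j(\nu),u_j\rangle\le C\delta\|\nu\|_2\sqrt{\log n}$, and $|\langle\theta_j(\nu),z\rangle|\le C\delta^2\sqrt n\,\|\nu\|_2$ for all $j$ and all $z\in Z_S$.

(c) $\langle\zeta,w-f\rangle\le Cn\epsilon\|w-f\|_n$ for all $w\in V_S$.

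(d) $\langle\zeta,\frac{w+w'}2-w''\rangle\le Cn\epsilon^2$ for all $w,w',w''\in V_S$ with $\|\frac{w+w'}2-w''\|_\infty\le2\epsilon$.

*Atoms.* By (5), $\langle\nu,g_0\rangle=\langle\nu,f\rangle-\sum_j\langle\theta_j(\nu),u_j\rangle+R$. Subtract this from the bound of Lemma 4, so that $R$ cancels, and multiply by $\|\zeta\|_q$. By (a), (b) and $n\delta^2\ge\log n$, every atom $g$ with base $h$ satisfies
$$\langle\zeta,g-g_0\rangle\le\langle\zeta,v(h)-f\rangle+CnR^2. \tag{9}$$
Since $\|v(h)-g\|_n\le3R$, (c) gives
$$\langle\zeta,g-g_0\rangle\le Cn\epsilon\|g-f\|_n+CnR^2. \tag{10}$$

*Convex combinations.* Suppose that $F$ is convex. We extend (10) to all of $\bar F$, using Maurey's sampling argument [15] and an iteration over midpoints as in [12]. Related estimates for convex hulls of nets appear in [14].

Let $g=\sum_i\lambda_ig_i$ be a convex combination of atoms with bases $h_i$, and let $h=\sum_i\lambda_ih_i$. Let $H_l\in F$ be the average of $2^l$ independent functions, each equal to $h_i$ with probability $\lambda_i$. Write $\mathbb E'$ for expectation over this choice. Since $H_{l+1}$ is the midpoint of two copies of $H_l$, (d) gives
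$$\mathbb E'\langle\zeta,v(H_l)\rangle\le\mathbb E'\langle\zeta,v(H_{l+1})\rangle+Cn\epsilon^2.$$
For $l=\lceil\log_2n\rceil$ we have $\mathbb E'\|H_l-h\|_n\le n^{-1/2}\le\epsilon$. Hence, by (c),
$$\sum_i\lambda_i\langle\zeta,v(h_i)-f\rangle\le Cn\epsilon\big(\|h-f\|_n+2\epsilon\big)+Cn\epsilon^2\log n.$$
Averaging (9) now proves (10) for $g$.

*Conclusion.* Put $t=\|\hat g-f^*\|_n$. By (8) and (10),
$$t^2\le(s+2R)^2+C\epsilon(t+s)+CR^2+\rho.$$
Thus $t\le s+CR+\sqrt\rho$ with probability at least $1-1/(2n)$. Since $R\le e^{C\sqrt{\log n}}\epsilon$, part 1 follows.

For part 2, choose $f,\hat h\in F$ within uniform distance $2R$ of $f^*$ and $\hat g$ respectively. Conditioning on the design, we get $\|\hat h-f\|_n\le CR+\sqrt\rho$. By Theorem 2 and (1), $\|\hat h-f\|_P\le2\|\hat h-f\|_n+100\epsilon$ except with probability $3n^{-7}\le1/(2n)$. The triangle inequality completes the proof. ■

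## 5 Discussion

The class $\bar F$ is larger than $F$, so its local complexities are no smaller. One might hope to replace it by a well-chosen sieve and recover Corollary 1 from a structural result. The following example rules this out. In it the regression function is $0$, so the excess loss of $g$ is $\ell_g=(Y-g(X))^2-Y^2$.

**Theorem 5.** *For every sufficiently large $n$ there are a finite set $\mathcal X$ and a convex class $F\subset[-1,1]^{\mathcal X}$ containing $0$ for which the following holds.*

1. *Condition (1) holds with $\epsilon=Cn^{-1/4}\log n$. Hence Theorem 4 bounds the excess risk by $n^{-1/2+o(1)}+8\rho$ for every design distribution.*
2. *Let $G$ be any class such that $\inf_{g\in G}\|g-f\|_P^2<10^{-4}n^{-1/4}$ for all $P$ and all $f\in F$. Then there is a design distribution for which, if the labels are independent random signs, with probability at least $1/2$ some $g\in G$ satisfies*
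$$\mathbb E\ell_g\ge n^{-1/4}/2\qquad\text{and}\qquad\mathbb E_n\ell_g<0.$$
*In particular, the star-shaped hull of $\{\ell_g:g\in G\}$ has $r^*\ge n^{-1/4}/2$.*

**Proof:** Let $k=\lfloor n^{1/4}\rfloor$ and let $p\ge n^3$ be prime. Consider the hypergraph with vertex set $\{1,\dots,k\}\times\mathbb F_p$ whose $p^2$ edges are the graphs of affine functions. Each edge has $k$ vertices, each vertex lies in $p$ edges, and two edges share at most one vertex.

A *configuration* $z$ assigns a sign $z_{a,A}$ to each vertex $a$ and each edge $A\ni a$. Call $z_a=(z_{a,A})_{A\ni a}$ the block of $a$. Let $z^A$ be $z$ with the blocks of all vertices of $A$ erased. Let $\mathcal X$ be the set of all pairs $(A,z^A)$, and say that $z$ *matches* such a pair. Define
$$f_z(A,z^A)=\frac1k\sum_{a\in A}z_{a,A},$$
and let $f_z=0$ at the points that $z$ does not match. Let $F$ be the convex hull of $0$ and all the $f_z$.

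*Part 1.* Fix $S$ with $|S|\le2n$, and consider the points of $S$ that $z$ matches. They have distinct edges. There are three cases.

- If there is at most one such point, there are at most $1+2n(k+1)$ possibilities for $f_z|_S$.
- If their edges have no common vertex, then at most three of the points determine $z$.
- Otherwise the edges share a vertex $a$. Two of the points then determine $a$ and all blocks other than $z_a$. This determines the matched points, and the values there to within $1/k$.

So $n^4$ vectors approximate $0$ and every $f_z|_S$ to within $1/k$. By Hoeffding's inequality, each convex combination of these vectors is uniformly within $1/k$ of an average of $\lceil4k^2\log n\rceil$ of them. Hence $\log N(2/k)\le Ck^2\log^2n$, which proves part 1.

*Part 2.* Let $\alpha=10^{-4}/k$. Apply the hypothesis to the uniform distribution on the points that $z$ matches. This gives $g_z\in G$ whose errors $e_A=(g_z-f_z)(A,z^A)$ satisfy $\sum_Ae_A^2\le\alpha p^2$.

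Choose $z$ and a vertex $a$ independently and uniformly. Let $P$ be uniform on $\{(A,z^A):A\ni a\}$, and note that $P$ does not depend on $z_a$. Draw $A_1,\dots,A_n$ independently and uniformly among the edges through $a$. Set $X_i=(A_i,z^{A_i})$ and $Y_i=z_{a,A_i}$. Given $a$ and the blocks other than $z_a$, this sample is within $n^2/p$ in total variation of a sample from $P$ with independent random labels.

The signs belonging to distinct edges are independent. So, by Chebyshev's inequality, each of $\|f_z\|_P^2$, $\|f_z\|_n^2$ and $\mathbb E_nYf_z$ equals $(1+o(1))/k$ with probability $1-o(1)$. By Markov's inequality, both $\|g_z-f_z\|_P^2$ and $\|g_z-f_z\|_n^2$ are at most $0.01/k$ with probability at least $0.98$.

It remains to show that the errors cannot cancel the correlation of $f_z$ with the labels. Let $Z$ be the vertex-by-edge matrix with entries $z_{a,A}$ for $a\in A$ and $0$ elsewhere. Write $ZZ^{\top}=pI+B$. A closed walk on four distinct vertices contributes to $\mathbb E\,\mathrm{tr}B^4$ only if it stays in one edge. Therefore
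$$\mathbb E\,\mathrm{tr}B^4\le2(kp)^3+p^2k^4\le3(kp)^3,$$
and $\|Z\|^2\le2p$ with probability $1-o(1)$. On this event, the numbers $w_a=(Ze)_a/p$ satisfy
$$\frac1{kp}\sum_aw_a^2\le\frac{2\alpha}k.$$
Thus $|w_a|\le0.1/k$ with probability at least $0.98-o(1)$. Given $z$ and $a$, the variable $\mathbb E_nY(g_z-f_z)$ has mean $w_a$, and its expected conditional variance is at most $\alpha/n=o(k^{-2})$.

Altogether, with probability at least $0.9$,
$$\mathbb E\ell_{g_z}=\|g_z\|_P^2\ge\frac{0.81-o(1)}k,\qquad \mathbb E_n\ell_{g_z}=\|g_z\|_n^2-2\mathbb E_nYg_z\le\frac{1.21-1.8+o(1)}k<0.$$
Some value of $a$ and of the blocks other than $z_a$ gives at least this conditional probability, and it defines the required $P$. Scaling $\ell_{g_z}$ down shows that $\xi_n(r)\ge r/2$ for all $0<r\le n^{-1/4}/2$. ■

Taking $G=\bar F$, we obtain a convex least squares problem in which $r^*$ is, up to a factor $n^{o(1)}$, at least the square root of the true error. Thus the gap between structural and direct estimates found in [4] cannot be avoided. For the class of Theorem 5, it occurs in every hypothesis class on which empirical minimization is nearly minimax for all designs.

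Our result has several limitations. The class $\bar F$ depends on $n$, and we give no efficient way to minimize over it. The benchmark $\mathcal M_n$ refers to the least favourable design, and we do not claim the minimax rate of each individual design. The proof uses the symmetry of the noise to separate signs from magnitudes. Finally, the factor $e^{C\sqrt{\log n}}$ comes from the geometric spacing of the scales $\delta_k$, and we do not know whether it can be replaced by a power of $\log n$.
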